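# Zero Regret for Online Moment Selection by Counting Bad Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

When several data sources reveal different variables, the best division of a sampling budget depends on the parameter being estimated. Gupta, Lipton, and Childers (2021) showed that their explore-then-greedy policy (OMS-ETG) nevertheless attains the asymptotic MSE of the best fixed allocation. Their proof develops an exponential tail bound for the generalized method of moments (GMM), so that many interim estimates are accurate simultaneously. We give a short, self-contained proof that needs no simultaneous accuracy. A greedy policy never samples a source beyond its target, so a batch collected under a bad target does no more harm than its own size. Consistency in probability then suffices. The argument needs no exponential tails, curvature conditions, or rates, and it covers every vanishing batch fraction.

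## 1 Introduction

Many studies must decide what to measure before they know which measurements are most informative. An economist may have one survey linking an instrument to a treatment and another linking it to an outcome. A clinician may be able to record a confounder or a mediator, but not both. A natural response is to estimate the best allocation from the data in hand, collect a batch accordingly, and repeat. The main theorem of Gupta, Lipton, and Childers [1, Theorem 2] says that this greedy procedure has zero asymptotic regret.

Why should this be hard to prove? The number of batches grows with the budget, and consistency does not prevent some of them from being badly planned. The proof in [1] excludes all such batches after an initial period. It passes from a uniform martingale concentration bound to tail bounds for the GMM objective, the estimator, and the estimated allocation. It then takes a union bound, treating two batch-size regimes separately.

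In this paper, we allow bad batches and count them. Up to exploration and rounding, every source satisfies

$$
\text{final share}\;\le\;\text{optimal share}+\epsilon+\text{fraction of the budget spent under $\epsilon$-bad targets}.
$$

This inequality is deterministic (Lemma 1). The expectation of its last term is an *average* of error probabilities, which tends to zero by consistency. Since the shares sum to one, these upper bounds force convergence.

We first fix notation (Section 3) and then state the results for both the explore-then-commit and explore-then-greedy policies (Section 4). Appendix A contains the whole proof, including consistency and asymptotic normality. It uses no result from [1] and no martingale limit theorem. Appendix B is a supplement on singular covariances and is not used in the proof.

## 2 Related Work

The model, policies, and regret theorems are due to [1]. The same authors [2] extend them to semiparametric models under weaker assumptions, using martingale asymptotics. Their uniform law assumes $2+\delta$ moments and square-integrable Lipschitz constants for the moment functions, their products, and their derivatives. To our knowledge, their analysis of the greedy policy passes through almost sure consistency. We treat only the parametric setting of [1].

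Another line of work studies how to track estimated proportions. Étoré and Jourdain [3], whose argument is closest to ours, analyze a greedy rule for stratified sampling. They prove that it does not overshoot (their inequality (2.9)) and deduce convergence from upper bounds alone. Antos et al. [4] and Garivier and Kaufmann [5, Lemma 8] study related rules for bandits. The tracking arguments in [3, 5] require every target after some time to be accurate. We remove this requirement by charging bad rounds in expectation, a device familiar from bandit analysis [6].

Our statistical tools are classical. Melfi and Page [7] transfer i.i.d. limit theory to adaptive allocations. We obtain a uniform law by the simple-function approximation used for Mourier's law of large numbers [8], and a central limit theorem from a characteristic-function form of Wald's identity [9]. The GMM linearization follows Newey and McFadden [10].

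## 3 Preliminaries

Let $X_1,X_2,\dots$ be i.i.d., and let $\tilde g_t(\theta)=\tilde g(X_t,\theta)\in\mathbb R^M$ have mean $\mu(\theta)$, for $\theta\in\Theta\subset\mathbb R^D$. There are $K$ sources. Source $a$ reveals the coordinates of $\tilde g_t$ kept by a diagonal $0/1$ matrix $m_a$. A policy chooses the source $a_t$ as a function of earlier observations. It may depend on the horizon $T$, and all limits are as $T\to\infty$.

Let $N_{t,a}$ count the queries to $a$ up to time $t$. The *selection ratio* $\kappa_t=N_t/t$ lies in the probability simplex $\Delta$. Write

$$
g_t=m_{a_t}\tilde g_t,\qquad \bar g_t=\frac1t\sum_{u\le t}g_u,\qquad \widehat\Omega=\frac1T\sum_{t\le T}g_tg_t^\top,\qquad m(\kappa)=\sum_a\kappa_am_a .
$$

The GMM estimator with positive definite weight $\widehat W$ minimizes $\bar g_t(\theta)^\top\widehat W\bar g_t(\theta)$ over $\Theta$. The one-step estimator $\hat\theta^{\rm os}_T$ uses $I$, and the two-step estimator $\hat\theta_T$ uses $\widehat\Omega(\hat\theta_T^{\rm os})^{-1}$ (or any weight, if this inverse does not exist). All minimizers are chosen measurably. We estimate $\beta^*=f(\theta^*)$ by $\hat\beta_T=f(\hat\theta_T)$.

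Set

$$
G(\theta,\kappa)=m(\kappa)\,\mathbf E[\partial\tilde g_1(\theta)],\qquad \Omega(\theta,\kappa)=\sum_a\kappa_a\,m_a\mathbf E[\tilde g_1(\theta)\tilde g_1(\theta)^\top]m_a .
$$

As in [1], the policies have access to a variance function $V:\Theta\times\Delta\to[0,\infty]$. Wherever both inverses exist, it is given by

$$
V=\nabla f^\top\big(G^\top\Omega^{-1}G\big)^{-1}\nabla f. \tag{1}
$$

## 4 Adaptive Data Collection

We begin with two facts about GMM that apply to any policy.

**Assumption 1.** (a) $\Theta$ is compact, $\theta^*$ is an interior point, and $\mu(\theta^*)=0$. (b) $\tilde g_t$ is continuously differentiable, and $L_t=\sup_\theta\|\partial\tilde g_t(\theta)\|$ is integrable. (c) $\mathbf E\|\tilde g_t(\theta^*)\|^2<\infty$. (d) $f$ is differentiable near $\theta^*$.

**Proposition 1 (Consistency).** *Let Assumption 1 hold, with $\mathbf E\sup_\theta\|\tilde g_1(\theta)\|<\infty$. Take deterministic times $t=t(T)\le T$ tending to infinity and weights $\widehat W$, and put $\bar Q(\theta)=\|\widehat W^{1/2}m(\kappa_t)\mu(\theta)\|^2$. Suppose that*

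*(i) $\mathbf P(\|\widehat W\|\le\lambda)\to1$ for some constant $\lambda$;*

*(ii) almost surely, $\liminf_T\bar Q(\theta)>0$ for all $\theta\ne\theta^*$.*

*Then the GMM estimators at time $t$ with weights $\widehat W$ and $I$ both converge to $\theta^*$ in probability. If also $\mathbf P(\|\widehat W^{-1}\|\le\lambda)\to1$, the null set in (ii) may depend on $\theta$.*

**Proposition 2 (Asymptotic normality).** *Let Assumption 1 hold, and let $\hat\theta^{\rm os}_T$ and $\hat\theta_T$ be consistent. Suppose that $\kappa_T\xrightarrow{p}k$ for a constant $k$, and that both inverses in (1) exist at $(\theta^*,k)$. Then*

$$
\sqrt T(\hat\beta_T-\beta^*)\xrightarrow{d}\mathcal N\big(0,V(\theta^*,k)\big).
$$

The natural benchmark is therefore the ratio with the smallest variance.

**Assumption 2.** (a) $V$ is continuous at every point of $\{\theta^*\}\times\Delta$, and $V(\theta^*,\cdot)$ has a unique minimizer $\kappa^*$. (b) Both inverses in (1) exist at $(\theta^*,\kappa^*)$.

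**Definition 1 (Asymptotic regret).** $R_\infty(\pi)$ is the second moment of the limit law of $\sqrt T(\hat\beta_T-\beta^*)$ under $\pi$, minus $V(\theta^*,\kappa^*)$.

Both policies of [1] follow a deterministic schedule $0<t_1<\dots<t_J=T$.

> **Explore.** Divide the first $t_1$ queries equally among the sources.
>
> **Batch $j=1,\dots,J-1$.** Compute an interim GMM estimate $\check\theta_{t_j}$ and a target $\hat k_j\in\arg\min_\kappa V(\check\theta_{t_j},\kappa)$. Then query so that $N_{t_{j+1}}$ is the Euclidean projection of $t_{j+1}\hat k_j$ onto $\{x:\ x\ge N_{t_j},\ \sum_ax_a=t_{j+1}\}$.

Dividing by $t_{j+1}$ gives the projection of ratios used in [1]. Fractional counts are rounded to their floors or ceilings in any way that preserves the total. After exploring for a fraction $s$ of the budget, the attainable ratios are, up to rounding,

$$
\tilde\Delta(s)=\{\kappa\in\Delta:\ \kappa_a\ge s/K\text{ for all }a\}.
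$$

In particular, $\tilde\Delta(0)=\Delta$.

**Property 1 (Consistent estimates).** The estimators $\hat\theta_T^{\rm os}$ and $\hat\theta_T$ converge to $\theta^*$ in probability. So does $\check\theta_t$, along every deterministic sequence of update times $t=t(T)\to\infty$.

This property concerns one time per horizon and involves no rate. Proposition 1 gives sufficient conditions for it.

### 4.1 Explore-then-Commit (OMS-ETC)

OMS-ETC with exploration fraction $e\in(0,1)$ has $J=2$ and $t_1=\lfloor Te\rfloor$.

**Theorem 1 (Regret of OMS-ETC).** *Let Assumptions 1 and 2 and Property 1 hold.*

*(a) For fixed $e$, the regret is zero if $\kappa^*\in\tilde\Delta(e)$ and positive otherwise.*

*(b) If $e\to0$ and $Te\to\infty$, the regret is zero wherever $\kappa^*$ lies.*

There is only one update, so continuity of the projection is enough for the proof.

### 4.2 Explore-then-Greedy (OMS-ETG)

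OMS-ETG with batch fraction $s\in[1/T,1)$ has $J=\lceil1/s\rceil$ and $t_j=\min\{T,\lfloor jTs\rfloor\}$. The lower bound on $s$ makes the batches nonempty. The following deterministic lemma replaces the concentration analysis of [1].

**Lemma 1 (Counting bad batches).** *Fix $\epsilon>0$. Call batch $j$ bad if $\|\hat k_j-\kappa^*\|>\epsilon$ and good otherwise. Let $B$ be the number of queries in bad batches. For any schedule, any targets in $\Delta$, and every source $a$,*

$$
N_{T,a}\le\max\{t_1/K,\ T(\kappa_a^*+\epsilon)\}+1+B .
$$

**Theorem 2 (Regret of OMS-ETG).** *Let Assumptions 1 and 2 and Property 1 hold.*

*(a) For fixed $s$, the regret is zero if $\kappa^*\in\tilde\Delta(s)$ and positive otherwise.*

*(b) If $s\to0$, the regret is zero wherever $\kappa^*$ lies. This includes $s=CT^{\eta-1}$ for every $\eta\in[0,1)$.*

One argument gives both zero-regret statements. Property 1 implies $\mathbf EB=o(T)$, Lemma 1 then implies $\kappa_T\xrightarrow{p}\kappa^*$, and Proposition 2 finishes the proof.

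**Comparison of hypotheses.** Theorems 1 and 2 contain the corresponding theorems of [1], as we now check.

*Regularity.* Our Assumptions 1 and 2 follow from their Assumptions 2 and 3, conditions (ii)–(iii) of their Proposition 2, and three conventions used in their proofs:

- $\theta^*$ is interior, for the first-order condition in their Appendix A.2.
- The inverses defining the oracle variance in that appendix exist. Our Appendix B shows that this cannot simply be dropped.
- $V$ is continuous, as used in their Appendix A.3.

*Consistency.* Property 1 consists of condition (i) of their Proposition 2, which they also apply to interim estimates, and the one-step consistency used in their Appendix A.2.

In case (b), interim and one-step consistency can instead be derived from the first three conditions of their Lemma 1, imposed at the update times where they invoke that lemma. To see this, apply our Proposition 1. Their sub-exponential bounds on values and oscillations, taken over a finite net of $\Theta$, give $\mathbf E\sup_\theta\|\tilde g_1(\theta)\|^2<\infty$. Their weight condition gives (i), and their identification condition is (ii).

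The weights they propose are efficient or regularized by some $\lambda_W\ge0$, so $\|\widehat W^{-1}\|\le\lambda_W+t^{-1}\sum_{u\le t}\sup_\theta\|\tilde g_u(\theta)\|^2$. By the law of large numbers, the last sentence of Proposition 1 applies, and identification at each fixed $\theta$ is enough. For arbitrary weights we read identification with a common null set. Their proof likewise needs $\theta^*$ to be the only minimizer of the random objective.

*What is no longer needed.* We do not use exponential tails, moments of order $2+\delta$, or the convexity, growth, and Lipschitz conditions (iv)–(vi) of their Lemma 1. Nor do we assume that $\kappa_T$ converges.

**Remark.** Lemma 1 also repairs a step in [1], which asserts that the ratio stays in a Euclidean ball around $\kappa^*$ as long as the targets do. This can fail with three sources. Take $\kappa^*=(1,1,1)/3$, counts $(110,70,120)$, and target $(13,8,9)/30$. The ratio and the target both have squared distance $14/900<0.0156$ from $\kappa^*$. A batch of size one goes to the first source and raises the squared distance to $12786/903^2>0.0156$.

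## 5 Conclusion

Greedy moment selection has zero regret because it does not overshoot, and because consistent estimates misdirect only a vanishing fraction of the budget. As in [1], consistency or identification along the policy's own run remains a hypothesis. We do not recover their finite-sample tail bound, which the regret theorem turns out not to need, and we have not treated unequal query costs.

## References

[1] S. Gupta, Z. C. Lipton, and D. Childers. Efficient online estimation of causal effects by deciding what to observe. *NeurIPS*, 2021. arXiv:2108.09265.

[2] S. Gupta, Z. C. Lipton, and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.

[3] P. Étoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability*, 2010. arXiv:0711.4514.

[4] A. Antos, V. Grover, and C. Szepesvári. Active learning in multi-armed bandits. *ALT*, 2008.

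[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016. arXiv:1602.04589.

[6] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[7] V. F. Melfi and C. Page. Estimation after adaptive allocation. *Journal of Statistical Planning and Inference*, 2000.

[8] E. Mourier. Éléments aléatoires dans un espace de Banach. *Annales de l'Institut Henri Poincaré*, 1953.

[9] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 1944.

[10] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, vol. 4, 1994.

## Appendix A Omitted Proofs for Section 4

### A.1 Proof of Proposition 1 (Consistency)

**Lemma 2 (Uniform convergence).** *Let $F_u=F(X_u,\cdot)$ be a continuous real function on $\Theta$ with $\mathbf E\|F_u\|_\infty<\infty$. For each source $a$, uniformly over policies,*

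$$
\mathbf E\Big\|\frac1t\sum_{u\le t}\mathbf 1\{a_u=a\}(F_u-\mathbf EF_u)\Big\|_\infty\to0\qquad(t\to\infty).
$$

*Proof.* Since $C(\Theta)$ is separable, $F$ is within $\epsilon$, in the norm $\mathbf E\|\cdot\|_\infty$, of a finite sum $\sum_\ell\mathbf 1\{X\in A_\ell\}h_\ell$ with $h_\ell\in C(\Theta)$. Substituting this sum changes the displayed expectation by at most $2\epsilon$. For each $\ell$, the variables $\mathbf 1\{a_u=a\}(\mathbf 1\{X_u\in A_\ell\}-\mathbf P(X_1\in A_\ell))$ are bounded by one. They are orthogonal because $a_u$ depends only on the past. The expectation is therefore at most $2\epsilon+t^{-1/2}\sum_\ell\|h_\ell\|_\infty$. ∎

*Proof of Proposition 1.* By Lemma 2, $\rho:=\sup_\theta\|\bar g_t(\theta)-m(\kappa_t)\mu(\theta)\|\xrightarrow{p}0$. Every subsequence of horizons thus has a further subsequence along which, almost surely, $\rho\to0$ and eventually $\|\widehat W\|\le\lambda$. It suffices to prove almost sure convergence along the latter.

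Let $\vartheta$ be either estimator. Comparing its objective with the value at $\theta^*$, where $\|\bar g_t(\theta^*)\|\le\rho$, gives $\|\widehat W^{1/2}\bar g_t(\vartheta)\|\le\sqrt\lambda\,\rho$. Hence, for every $\theta$,

$$
\bar Q(\theta)^{1/2}\le\sqrt\lambda\,\big(2\rho+\|\mu(\theta)-\mu(\vartheta)\|\big).
$$

The function $\mu$ is continuous by dominated convergence. So any cluster point $\theta$ of $\vartheta$ has $\liminf\bar Q(\theta)=0$, and equals $\theta^*$ by (ii). Compactness gives $\vartheta\to\theta^*$.

For the last claim, choose the subsequence so that also $\|\widehat W^{-1}\|\le\lambda$ eventually. Along it, $\liminf\bar Q(\theta)>0$ is equivalent to $\liminf\sum_{\ell:\mu_\ell(\theta)\ne0}m(\kappa_t)_{\ell\ell}>0$. As $\theta$ varies there are at most $2^M$ such events, so one null set serves for all of them. ∎

### A.2 Proof of Proposition 2 (Asymptotic normality)

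Write $G=G(\theta^*,k)$ and $\Omega=\Omega(\theta^*,k)=\sum_ak_a\Omega_a$, where $\Omega_a$ is the covariance of $m_a\tilde g_1(\theta^*)$. Let $Z_T=\sqrt T\,\bar g_T(\theta^*)$.

**Normality of $Z_T$.** Fix $v\in\mathbb R^M$ and put $\phi_a=\mathbf E\exp\big(iv^\top m_a\tilde g_1(\theta^*)/\sqrt T\big)$. The second-order expansion of a characteristic function shows that $\phi_a\ne0$ for large $T$, and that $T\log\phi_a\to-v^\top\Omega_av/2$. Each factor $\exp(iv^\top g_t(\theta^*)/\sqrt T)/\phi_{a_t}$ has conditional mean one given the past. Multiplying these factors gives

$$
\mathbf E\Big[e^{iv^\top Z_T}\exp\Big(-\sum_a\kappa_{T,a}\,T\log\phi_a\Big)\Big]=1 .
$$

The second exponential is bounded by a constant and converges in probability, hence in $L^1$, to $e^{v^\top\Omega v/2}$. Therefore $\mathbf Ee^{iv^\top Z_T}\to e^{-v^\top\Omega v/2}$, and $Z_T\xrightarrow{d}\mathcal N(0,\Omega)$.

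**Linearization.** Let $\vartheta$ be a consistent GMM estimator whose weight satisfies $\widehat W\xrightarrow{p}W\succ0$. With probability tending to one, $\vartheta$ lies in an open ball around $\theta^*$ contained in $\Theta$. Its first-order condition then reads

$$
\partial\bar g_T(\vartheta)^\top\widehat W\big[Z_T+H\sqrt T(\vartheta-\theta^*)\big]=0,\qquad H=\int_0^1\partial\bar g_T\big(\theta^*+u(\vartheta-\theta^*)\big)\,du. \tag{2}
$$

By Lemma 2 and the continuity of $\mathbf E\,\partial\tilde g_1$, both $\partial\bar g_T(\vartheta)$ and $H$ converge in probability to $G$. This matrix has full column rank, so

$$
\sqrt T(\vartheta-\theta^*)=-(G^\top WG)^{-1}G^\top WZ_T+o_p(1). \tag{3}
$$

**Convergence of the weight.** Taking $W=I$ in (3) gives $T\|\hat\theta_T^{\rm os}-\theta^*\|^2=O_p(1)$. Also $\max_{t\le T}L_t/T\xrightarrow{p}0$, because $T\,\mathbf P(L_1>\epsilon T)\to0$ for every $\epsilon>0$. Thus, with probability tending to one,

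$$
\frac1T\sum_t\|g_t(\hat\theta_T^{\rm os})-g_t(\theta^*)\|^2\le T\|\hat\theta_T^{\rm os}-\theta^*\|^2\cdot\frac{\max_tL_t}{T}\cdot\frac{\sum_tL_t}{T}=o_p(1).
$$

Lemma 2, applied to functions constant in $\theta$, gives $\widehat\Omega(\theta^*)\xrightarrow{p}\Omega$. By the last display and Cauchy–Schwarz, $\widehat\Omega(\hat\theta_T^{\rm os})\xrightarrow{p}\Omega$ as well. Now (3) with $W=\Omega^{-1}$ gives $\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,(G^\top\Omega^{-1}G)^{-1})$. The delta method completes the proof. ∎

### A.3 Proof of Theorem 1 (Regret of OMS-ETC)

Suppose that $\theta_n\to\theta^*$, that $k_n$ minimizes $V(\theta_n,\cdot)$, and that $k_n\to k$. Passing to the limit in $V(\theta_n,k_n)\le V(\theta_n,\kappa^*)$ shows that $k=\kappa^*$. Since $\Delta$ is compact, Property 1 therefore gives, for either policy,

$$
\hat k_j\xrightarrow{p}\kappa^*\quad\text{for every deterministic }j=j(T)\text{ with }t_j\to\infty. \tag{4}
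$$

With $r=t_j/t_{j+1}$, the update rule can be written as

$$
\kappa_{t_{j+1}}=r\kappa_{t_j}+(1-r)\operatorname{proj}_\Delta\!\Big(\frac{\hat k_j-r\kappa_{t_j}}{1-r}\Big)+O(1/t_{j+1}). \tag{5}
$$

For OMS-ETC, $r$ tends to $e_0$, where $e_0=e$ in case (a) and $e_0=0$ in case (b). The ratio $\kappa_{t_1}$ tends to the center of $\Delta$. By (4), (5), and continuity of the projection, $\kappa_T$ converges in probability to the projection $k$ of $\kappa^*$ onto $\tilde\Delta(e_0)$.

If $\kappa^*\in\tilde\Delta(e_0)$, then $k=\kappa^*$, and Proposition 2 gives zero regret.

Otherwise $k\ne\kappa^*$ and every coordinate of $k$ is positive. The kernels of $\Omega(\theta^*,k)$ and $G(\theta^*,k)$ are then contained in the corresponding kernels at $\kappa^*$, which are trivial. Proposition 2 applies and gives $R_\infty=V(\theta^*,k)-V(\theta^*,\kappa^*)>0$. ∎

### A.4 Proof of Lemma 1 (Counting bad batches)

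Suppose that source $a$ is queried in batch $j$. Let $y=t_{j+1}\hat k_j$, and let $x$ be its projection before rounding. Then $x_a>N_{t_j,a}$, because rounding leaves integers unchanged.

If $x_a>y_a$, then $x_c<y_c$ for some $c$, since $x$ and $y$ have the same sum. Moving a little mass from $x_a$ to $x_c$ would be feasible and would bring $x$ closer to $y$, a contradiction. Hence $x_a\le y_a$, and

$$
N_{t_{j+1},a}\le T\hat k_{j,a}+1 .
$$

Now take the last good batch in which $a$ is queried, or the exploration phase if there is none. At its end, the count of $a$ is at most $\max\{t_1/K,\,T(\kappa_a^*+\epsilon)\}+1$. Every later query to $a$ belongs to a bad batch. ∎

### A.5 Proof of Theorem 2 (Regret of OMS-ETG)

Let $s_0=\lim t_1/T$, so that $s_0=s$ in case (a) and $s_0=0$ in case (b).

**When $\kappa^*\in\tilde\Delta(s_0)$.** This includes all of case (b). Fix $\epsilon>0$. For $u\in(0,1)$, let $j(u)$ be the least $j\ge1$ with $t_{j+1}\ge uT$. Since $t_{j+1}\le2(t_j+1)$, we have $t_{j(u)}\to\infty$ for each fixed $u$. Moreover, $j(u)=j$ whenever $t_j<uT\le t_{j+1}$. By (4) and bounded convergence,

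$$
\frac{\mathbf EB}{T}\le\int_0^1\mathbf P\big(\|\hat k_{j(u)}-\kappa^*\|>\epsilon\big)\,du\to0 .
$$

The vectors $\kappa_T$ and $\kappa^*$ have the same sum, and $\kappa^*_a\ge s_0/K$ for all $a$. Lemma 1 therefore gives

$$
\mathbf E\|\kappa_T-\kappa^*\|_1=2\sum_a\mathbf E(\kappa_{T,a}-\kappa_a^*)_+\le2K\epsilon+o(1).
$$

As $\epsilon$ was arbitrary, $\kappa_T\xrightarrow{p}\kappa^*$. Proposition 2 gives $R_\infty=0$.

**When $\kappa^*\notin\tilde\Delta(s_0)$.** Now $s$ and $J$ are fixed, and each $t_j/t_{j+1}$ has a limit in $(0,1)$. By (4), (5), and induction on $j$, the ratio $\kappa_T$ converges in probability to a constant $k$. Exploration forces $k\in\tilde\Delta(s)$, so $k\neq\kappa^*$ and all its coordinates are positive. The last paragraph of A.3 gives $R_\infty>0$. ∎

## Appendix B Singular Covariances

Assumption 2(b) allows $\kappa^*$ to lie on the boundary of $\Delta$. However, if $\kappa^*$ omits a moment entirely, formula (1) is undefined. The natural extension deletes the omitted moments from (1). With this extension, zero regret can fail for bounded batches.

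**Example 1.** Let source 1 return $U$, uniform on $\{-3,0,3\}$, and let source 2 return $Y\sim\mathcal N(0,1)$. Take $\tilde g=(U-\theta,\,Y-\theta)$, $\Theta=[-1,1]$, and $f(\theta)=\theta$. Then

$$
V(\theta,\kappa)^{-1}=\frac{\kappa_1}{6+\theta^2}+\frac{\kappa_2}{1+\theta^2},
$$

so every target is $(0,1)$ and the oracle variance is $1$. With $s=2/T$ and identity interim weights, OMS-ETG draws one $U$ and $n=T-1$ copies of $Y$.

Put $Z=\sqrt n\,\bar Y$. Then $\sqrt n\,\hat\theta_T^{\rm os}=Z+o_p(1)$, and $\hat\theta_T$ minimizes

$$
\frac{(U-\theta)^2}{(U-\hat\theta_T^{\rm os})^2}+\frac{n(\bar Y-\theta)^2}{\hat\sigma^2},\qquad \hat\sigma^2=\frac1n\sum_t(Y_t-\hat\theta_T^{\rm os})^2\xrightarrow{p}1 .
$$

Up to $o_p(1)$, the variable $\sqrt n\,\hat\theta_T$ equals $Z$ when $U\ne0$, and $Z^3/(1+Z^2)$ when $U=0$. Hence $R_\infty<0$, although every hypothesis of Theorem 2 except Assumption 2(b) holds.

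When exploration grows and each source is nondegenerate, the conclusion survives.

**Proposition 3 (Omitted moments).** *Suppose that $t_1\to\infty$, every moment is revealed by some source, $\mathbf E\sup_\theta\|\tilde g_1(\theta)\|^2<\infty$, and $\Omega_a\succeq c\,m_a$ for all $a$ and some $c>0$. Then the invertibility hypothesis of Proposition 2 can be replaced by full column rank of $G(\theta^*,k)$, with $V(\theta^*,k)$ computed after deleting the moments $\ell$ for which $m(k)_{\ell\ell}=0$.*

*Proof.* Selection depends only on the past, so the draws from a given source form an initial segment of an i.i.d. sequence. There are at least $t_1/K-1$ of them. Averages of i.i.d. elements of $C(\Theta)$ with integrable norm converge uniformly almost surely [8]. Writing $S=\widehat\Omega(\hat\theta_T^{\rm os})$ and $m=m(\kappa_T)$, we obtain

$$
S=\sum_a\kappa_{T,a}m_a\big(\Omega_a+o_p(1)\big)m_a,\qquad \partial\bar g_T(\hat\theta_T)=\sum_a\kappa_{T,a}m_a\,O_p(1).
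$$

Thus $m^{-1}S$ and $m^{-1}\partial\bar g_T(\hat\theta_T)$ are $O_p(1)$. With probability tending to one, $S\succeq(c/2)m$, so $\det(m^{-1}S)\ge(c/2)^M$. Cramer's rule now gives $A:=S^{-1}\partial\bar g_T(\hat\theta_T)=O_p(1)$.

In the notation of A.2, it follows that $\Omega A=G+o_p(1)$. The matrix $\Omega$ vanishes outside its block $\Omega_R$ of retained moments, and $\Omega_R\succ0$. So the retained rows of $A$ converge in probability to $\Omega_R^{-1}G_R$, where $G_R$ consists of the retained rows of $G$.

Equation (2) reads $A^\top[Z_T+H\sqrt T(\hat\theta_T-\theta^*)]=0$. The limits of $Z_T$ and $H$ in A.2 did not use invertibility, and they show that the deleted rows of both are $o_p(1)$. Solving the equation gives the limit $\mathcal N(0,(G_R^\top\Omega_R^{-1}G_R)^{-1})$, and the delta method applies. ∎

Our proofs that $\kappa_T\xrightarrow{p}\kappa^*$ did not use Assumption 2(b). Under the conditions of Proposition 3 with $k=\kappa^*$, the zero-regret statements of Theorems 1 and 2 therefore also hold for oracle allocations that omit moments.
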